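\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{\bf How Many Outcomes Must a Confounder Affect?\\ A Sharp Cornfield Condition for Multivariate Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis usually asks how strong an unmeasured confounder must be to explain an association. With many outcomes, one can also ask how broad it must be. We allow any number of independent confounders of unlimited strength, each affecting at most $d$ of $K$ outcomes through arbitrary nonlinear equations. We also allow a shared cause of all outcomes that obeys Rosenbaum's $\Gamma$ bound. We characterize the means and covariances that such confounding can produce and give a finite-sample valid test for matched pairs. Our main result is a threshold that is sharp over all tests. Consider many Gaussian outcomes with a factor structure, idiosyncratic variances $\psi_k$, and mean differences $\tau_k$ that are masked by the factors. If $\Gamma=1$ and half the population is treated, the threshold is $d^*=(\pi/8)\sum_k\tau_k^2/\psi_k$. Below it, no confounding of any strength explains the data. Above it, confounding reproduces the entire joint distribution of treatment and outcomes. As a consequence, a common treatment effect is identified to within an interval of width of order $\sqrt{d/K}$, with an explicit sharp constant.
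\end{abstract}

\section{Introduction}

An association found in an observational study may be produced by unmeasured confounding. Since \citet{cornfield}, the standard response has been to calculate how strong a confounder would have to be to produce it \citep{r02,ding}. In matched studies, strength is measured by Rosenbaum's parameter $\Gamma$, and the design sensitivity is the value of $\Gamma$ at which a test loses its power in large samples \citep{r04}. Several methods combine multiple outcomes under a single $\Gamma$ \citep{fs,r16,cohen}.

\citet{fhz} observed that with multiple outcomes, confounding has a structure as well as a strength. They distinguish distinct confounders for distinct outcomes (Type-I heterogeneity) from one confounder with unequal effects (Type-II heterogeneity). They close by asking how confounding would have to be arranged across outcomes to overturn a conclusion. Their design sensitivity boundaries do not separate the two types, because the distinct confounders are allowed to coincide, and in the worst case they do. This leaves the following question: \emph{how many outcomes must a single confounder affect, if confounding of any strength is to explain the data?} We call this number the confounder's \emph{scope}. We make three contributions.

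First, we obtain Cornfield conditions for structure. For every pattern of confounders and outcomes, Theorem~\ref{thm:moments} describes exactly the means and covariances that confounding can produce. Theorem~\ref{thm:probit} gives a stronger condition when there are many outcomes with controlled fourth moments. Only the shared confounder is bounded in strength. No outcome model or conditional independence of outcomes is assumed.

Second, we turn these conditions into a sensitivity analysis for matched pairs that is valid in finite samples (Theorem~\ref{thm:test}).

Third, as our main result, we find the critical scope (Theorem~\ref{thm:main}). In a Gaussian factor model, our test refutes all confounding whose scope is below an explicit value $d^*$, and no test can do so above $d^*$. For the second assertion it is not enough to match moments. We construct a model without treatment effect that reproduces the whole observed distribution. The match is exact when the propensity score is $1/2$, and has exponentially small error otherwise. The construction combines minimax duality with Gaussian isoperimetry, and it applies to every structure and covariance matrix (Theorem~\ref{thm:gauss}).

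The closest earlier work is of two kinds. In causal inference, \citet{zheng} bound the bias when the confounders are the common factors of the outcomes. They note that confounders of only one or two outcomes fall outside their main assumption. \citet{wang} and \citet{zhou} identify effects using sparsity, negative controls or conditional independence. \citet{lin} also treat the confounder in a matched study as random, but bound its strength. In causal discovery, \citet{steudel} infer common ancestors from entropies, and \citet{kela} show that independent latent variables decompose a covariance matrix according to their sets of children. The necessity half of Theorem~\ref{thm:moments} adapts that decomposition. None of these papers determines the scope needed to explain a treatment's associations.

Section~\ref{sec:notation} gives notation and background, and Section~\ref{sec:model} introduces the framework. Section~\ref{sec:valid} presents the Cornfield conditions and the test. Section~\ref{sec:main} determines the critical scope. Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary materials that follow.

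\section{Notation and Background}\label{sec:notation}

\subsection{Matched Pairs with Multiple Outcomes}

A unit has measured covariates $\mathbf x$, a binary treatment $Z$, and potential outcomes $r_T,r_C\in\mathbb R^K$. We observe $R=Zr_T+(1-Z)r_C$. The null hypothesis is $\mathbf H_0:r_T=r_C$. An additive effect $\tau_0$ is tested by replacing $R$ with $R-Z\tau_0$.

We work conditionally on $\mathbf x$, and write $p=P(Z=1\mid\mathbf x)\in(0,1)$ and $\bar p=1-p$. A \emph{score vector} is a random vector $X$ whose $k$th coordinate is a function of $(\mathbf x,R_k)$. Denote
\[
\mu=\E(X\mid Z=1)-\E(X\mid Z=0),\qquad M=\Cov(X),
\]
so that $\Cov(Z,X)=p\bar p\,\mu$. The data are $I$ exactly matched pairs. Given the covariates $\mathbf x_1,\dots,\mathbf x_I$, the $2I$ units are independent. Pair $i$ has one unit drawn given $(\mathbf x_i,Z=1)$ and one drawn given $(\mathbf x_i,Z=0)$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $z_p=\Phi^{-1}(p)$, and $A\preceq B$ when $B-A$ is positive semidefinite. The constant
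\[
c_p=\frac{\varphi(z_p)}{p\bar p},\qquad c_{1/2}=\sqrt{8/\pi},
\]
is the difference in means between the top fraction $p$ of a standard normal population and the rest.

\subsection{Frameworks That Bound the Strength of Confounding}

The classic framework allows the treatment odds of two units with the same $\mathbf x$ to differ by a factor of at most $\Gamma$, given all unmeasured variables. \citet{rs} reinterpret $\Gamma$ through a treatment parameter $\Lambda$ and an outcome parameter $\Delta$. \citet{fhz} give each outcome its own $\Delta_k$. In their Type-I framework each outcome also has its own confounder, with treatment parameter $\Lambda_k$.

By their Theorem~4, the Type-I design sensitivity boundary of a linear statistic is the Type-II boundary with $\Lambda=\prod_k\Lambda_k$. By their Lemma~2, the strength that each of the $K$ confounders needs is the $K$th root of the strength that one common confounder needs. Distinct confounders therefore appear more threatening as $K$ grows. We show that the reverse holds when they are independent.

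\section{Scope-Aware Sensitivity Analysis}\label{sec:model}

A \emph{structure} is a family $\cS=\{S_1,\dots,S_n\}$ of nonempty subsets covering $\{1,\dots,K\}$. The set $S_e$ lists the outcomes that confounder $e$ may affect.

\begin{Definition}\label{def:model}
A law of $(Z,R)$ is \emph{explained by} $(\cS,\Gamma)$ if it can be realized jointly with mutually independent random elements $U_0,U_1,\dots,U_n$ such that
\begin{equation}\label{eq:outcome}
R_k=f_k\big(U_0,(U_e)_{e:\,k\in S_e}\big),\qquad k=1,\dots,K,
\end{equation}
for some measurable functions $f_k$, and such that $p_0(u)=P(Z=1\mid U_0=u)$ satisfies
\begin{equation}\label{eq:gamma}
p_0(u)\{1-p_0(u')\}\le\Gamma\,p_0(u')\{1-p_0(u)\}\quad\text{for all }u,u'.
\end{equation}
\end{Definition}

Treatment does not appear in \eqref{eq:outcome}, so this is a model for $\mathbf H_0$. The \emph{narrow confounders} $U_1,\dots,U_n$ may have any dimension, may interact, and may determine treatment completely. The \emph{shared cause} $U_0$ can induce any dependence among the outcomes, and it absorbs outcome noise. When $\Gamma=1$, it is balanced between treated and control units. Placing everything in $U_0$ shows that the classic model with parameter $\Gamma$ is a special case.

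Let $\cS_d$ consist of all subsets of size $d$. Confounders with the same set $S_e$ can be merged, so $\cS_d$ covers any number of confounders of scope at most $d$, in an unknown arrangement.

Dependence among confounders is represented by their common causes. Given a structural equation model with finitely many independent exogenous variables, put into $U_0$ those that affect more than $d$ outcomes. Rejecting $(\cS_d,\Gamma)$ then has the form of a Cornfield conclusion. Either the treatment has an effect, or the causes of scope greater than $d$ are jointly associated with treatment by an odds ratio greater than $\Gamma$. Independence is required in the population given $\mathbf x$. It is not required after conditioning on treatment or matching.

\section{Cornfield Conditions and Statistical Validity}\label{sec:valid}

\subsection{Cornfield Conditions for Structure}

Let $g$ be the largest value of $\{\Var(p_0)/(p\bar p)\}^{1/2}$ over random variables $p_0$ with mean $p$ that satisfy \eqref{eq:gamma}. It is attained by a two-point law, and $g<1$. We have $g=0$ if $\Gamma=1$, and $g=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$ if $p=1/2$. The number $g^2$ plays the role of the partial $R^2$ with treatment in \citet{cinelli}.

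\begin{Theorem}[Sharp Moment Condition]\label{thm:moments}
Fix $p$, $\cS$ and $\Gamma$. For a vector $\mu$ and a symmetric matrix $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] They are the moments of a score vector under some law with propensity $p$ that is explained by $(\cS,\Gamma)$.
\item[(b)] There are numbers $\ell_0,\dots,\ell_n$ and vectors $v_0,\dots,v_n$, with $v_e$ supported on $S_e$ for $e\ge1$, such that
\[
\sqrt{p\bar p}\,\mu=\sum_{e=0}^n\ell_ev_e,\qquad\sum_{e=0}^nv_ev_e^T\preceq M,\qquad|\ell_0|\le g,\qquad\sum_{e=0}^n\ell_e^2\le1 .
\]
\item[(c)] For every $\kappa\in\mathbb R^K$ and every positive definite $W$,
\[
2\sqrt{p\bar p}\,\kappa^T\mu-\tr(WM)\le h(\kappa,W),
\]
where $h(\kappa,W)=g^2\kappa^TW^{-1}\kappa+(1-g^2)\max_{S\in\cS}\kappa_S^T(W_{SS})^{-1}\kappa_S$.
\end{enumerate}
\end{Theorem}

Condition (b) is a semidefinite feasibility problem in the variables $\ell_e^2$ and $\ell_ev_e$. Its size is polynomial in $K$ and $n$. For $\cS_d$, where $n$ is large, we use explicit matrices $W$.

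Call $W\succeq0$ \emph{admissible for} $\kappa$ if $(\kappa^Tv)^2\le v^TWv$ whenever $v$ is supported on a member of $\cS$. If $\Gamma=1$, then (b) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:simple}
p\bar p\,(\kappa^T\mu)^2\le\tr(WM)\quad\text{for every admissible }W.
\end{equation}
For $\cS_d$, the choice $W=d\diag(\kappa_k^2)$ yields $d\ge\sum_k\cor(Z,X_k)^2$. This special case is a form of the variance drop inequality of \citet{madiman}. Better choices of $W$ remove the variance due to common factors, as in the following closed form.

\begin{Corollary}[Exchangeable Outcomes]\label{cor:exch}
Let $1\le d<K$. Suppose $\mu$ is proportional to $\one$, and $M$ has eigenvalue $\lambda_1>0$ on $\one$ and $\lambda_2$ on $\one^\perp$. Let $r_*=|\cor(Z,\sum_kX_k)|$. These moments can be produced under $(\cS_d,\Gamma)$ if and only if
\[
\arcsin r_*\le\arcsin g+\arcsin\min\left\{1,\sqrt{\frac{d(K-1)\lambda_2}{(K-d)\lambda_1}}\right\}.
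\]
\end{Corollary}

The first term on the right is the contribution of shared confounding, and it does not decrease with $K$. The second is the contribution of all narrow confounders together. It has order $\sqrt{d/K}$ when the outcomes have a fixed positive correlation.

The model that attains Theorem~\ref{thm:moments} activates one confounder per unit, which can make fourth moments large. When fourth moments are controlled, a stronger condition holds. Let $\iota$ be the maximum of $\varphi(z_{p'})$ over those $p'$ whose odds are within a factor $\Gamma$ of the odds of $p$.

\begin{Theorem}[Many-Outcome Condition]\label{thm:probit}
Suppose the law of $(Z,R)$ is explained by $(\cS,\Gamma)$, with $|S_e|\le d$ for all $e$. Let $X$ have finite fourth moments and let $W$ be admissible for $\kappa$. Denote $\sigma^2=\tr(WM)$ and $\beta^4=d^3\sum_k\kappa_k^4\,\E X_k^4$. Then
\begin{equation}\label{eq:probit}
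p\bar p\,\kappa^T\mu\le g\sqrt{p\bar p\,\kappa^TM\kappa}+\iota\sigma+22\sqrt{\sigma\beta}.
\end{equation}
\end{Theorem}

When $\Gamma=1$ and $\beta/\sigma\to0$, this reads $\kappa^T\mu\le\{c_p+o(1)\}\sigma$. Section~\ref{sec:main} shows that $c_p$ cannot be improved, even by tests that use the whole distribution.

\subsection{A Finite-Sample Valid Test}

Suppose the propensity scores $p_i$ are known. Fix $\kappa$, $W$ and a bounded score vector. They may be chosen on a separate planning sample \citep{heller}. Let $X_{Ti}$ and $X_{Ci}$ be the scores of the treated and control units in pair $i$. Denote $\langle f(X)\rangle_i=p_if(X_{Ti})+\bar p_if(X_{Ci})$, and define
\begin{align*}
T_{i0}&=\sqrt{p_i\bar p_i}\,\kappa^T(X_{Ti}-X_{Ci}),&T_{i1}&=\langle X^TWX\rangle_i,\\
T_{i2}&=\langle(\kappa^TX)^2\rangle_i,&T_{i3}&=\Big\langle d^3\sum_k\kappa_k^4X_k^4\Big\rangle_i .
\end{align*}
Let $\Upsilon(t_1,t_2,t_3)$ be one of the two functions
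\[
\frac{t_1+h(\kappa,W)}2,\qquad\quad g\,t_2^{1/2}+\frac{\iota\,t_1^{1/2}+22\,t_1^{1/4}t_3^{1/8}}{\sqrt{p\bar p}}.
\]
The first requires a positive definite $W$ and the second an admissible $W$. Each coefficient that depends on $p$ is replaced by its maximum over $p_1,\dots,p_I$.

Let $\overline T_j=I^{-1}\sum_iT_{ij}$. Let $B_j$ be the length of a fixed interval containing all possible values of $T_{ij}$, and put $\delta_j=B_j\{\log(4/\alpha)/(2I)\}^{1/2}$. We reject when
\begin{equation}\label{eq:test}
\overline T_0-\delta_0>\Upsilon(\overline T_1+\delta_1,\overline T_2+\delta_2,\overline T_3+\delta_3).
\end{equation}

\begin{Theorem}[Type I Error Control and Consistency]\label{thm:test}
If the law of $(Z,R)$ at each $\mathbf x_i$ is explained by $(\cS,\Gamma)$, then \eqref{eq:test} has probability at most $\alpha$, for every $I$ and $K$.

Suppose instead that the pairs are identically distributed, and that $X=R-\E R$ has the required moments and violates Theorem~\ref{thm:moments}(c) or \eqref{eq:probit}. Then the corresponding test, with the coordinates of $X$ clipped at a sufficiently high fixed level, has power tending to one as $I\to\infty$.
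\end{Theorem}

\begin{Remark}
Overlap can replace knowledge of $p_i$, at some cost in power. Let $D_i=X_{Ti}-X_{Ci}$. Then $M\preceq\max(p_i,\bar p_i)\,\E D_iD_i^T$. If $\eta\le p_i\le1-\eta$ and $\Gamma=1$, inequality \eqref{eq:simple} gives $\E\kappa^TD_i\le(\E D_i^TWD_i/\eta)^{1/2}$, which can be tested in the same way. Some restriction on $p$ is necessary. If $R_k=U_k$ are independent fair bits and $Z=\prod_kU_k$, confounders of scope one make every $\mu_k$ exceed $1/2$.
\end{Remark}

\section{The Critical Scope of Confounding}\label{sec:main}

\subsection{Limits on All Tests for a General Structure}

As in design sensitivity calculations, we now fix an observed law and ask which explanations can be refuted. We take $\Gamma=1$, so that only structure is at issue. Let $F$ be the law
\begin{equation}\label{eq:F}
Z\sim\mathrm{Bernoulli}(p),\qquad R\mid Z\sim N(Z\tau,\Sigma),
\end{equation}
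with $\tau\ne0$ and $\Sigma$ positive definite. If $F$ is explained by $(\cS,1)$, every valid test has power at most $\alpha$ at every sample size.

Let $\mathcal A_\cS$ be the set of sums $\sum_{e=1}^nA_e$ with $A_e\succeq0$ supported on $S_e\times S_e$. Define
\[
\theta^2=\tau^T\Sigma^{-1}\tau,\qquad s^2=\min\{t:\ \tau\tau^T\preceq tA\text{ for some }A\in\mathcal A_\cS\text{ with }A\preceq\Sigma\}.
\]
Here $\theta$ measures the mean difference against all variation in the outcomes. The index $s\ge\theta$ measures it against the variation that narrow confounders could supply.

\begin{Theorem}[General Structures]\label{thm:gauss}
For every $K$, $\cS$, $\tau$ and $\Sigma$, the following hold.
\begin{enumerate}
\item[(i)] If $s^2>1/(p\bar p)+\theta^2$, then $F$ violates Theorem~\ref{thm:moments}(c) and is not explained by $(\cS,1)$.
\item[(ii)] Let $p=1/2$. If $s<2\Phi^{-1}(3/4)$ or $s\le\sqrt{8/\pi}\,(1-\theta)$, then $F$ is explained by $(\cS,1)$.
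\item[(iii)] If $s\le c_p-\epsilon$ with $\epsilon>0$, some law with propensity $p$ that is explained by $(\cS,1)$ lies within total variation distance $C_1e^{-C_2/\theta^2}$ of $F$. The constants $C_1,C_2>0$ depend only on $p$ and $\epsilon$.
\end{enumerate}
\end{Theorem}

For $p=1/2$ and $\theta\to0$, the boundary between refutable and irrefutable confounding thus lies between $s=\sqrt{8/\pi}\approx1.60$ and $s=2$, whatever the structure. With many outcomes, the gap closes.

\subsection{The Sharp Threshold}

\begin{Assumption}[Factor Structure]\label{ass:factor}
Consider laws \eqref{eq:F} with $K\to\infty$, fixed $p$, and $\Sigma=LL^T+\Psi$, where $\Psi=\diag(\psi_k)$ is positive definite. For a constant $C$:
\begin{enumerate}
\item $\Var(R_k)\le C\psi_k$ for all $k$.
\item The orthogonal projection $\Pi$ onto the span of $\Psi^{-1/2}\tau$ and the columns of $\Psi^{-1/2}L$ satisfies $\Pi_{kk}\le C/K$ for all $k$.
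\item $\theta\to0$.
\end{enumerate}
\end{Assumption}

The second condition says that there are boundedly many factors and no dominant outcome. The third says that the factors mask the mean difference. For example, if $\tau=L\gamma$, then $\theta\le\|\gamma\|$. This is the difficult case for factor adjustment, because removing the factors removes the whole association.

\begin{Theorem}[Critical Scope]\label{thm:main}
Under Assumption~\ref{ass:factor}, define
\[
d^*=\frac1{c_p^2}\sum_{k=1}^K\frac{\tau_k^2}{\psi_k},\qquad\text{which equals }\ \frac\pi8\sum_{k=1}^K\frac{\tau_k^2}{\psi_k}\ \text{ when }p=\frac12 .
\]
Fix $\epsilon\in(0,1)$, and let $d\in\{1,\dots,K\}$ depend on $K$.
\begin{enumerate}
\item[(i)] If $d\le(1-\epsilon)d^*$, then $F$ is not explained by $(\cS_d,1)$ for large $K$. A level-$\alpha$ test of the form \eqref{eq:test} has power tending to one whenever $I/(K\log^2K)\to\infty$.
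\item[(ii)] If $d\ge(1+\epsilon)d^*$ and $p=1/2$, then $F$ is explained by $(\cS_d,1)$ for large $K$. Every level-$\alpha$ test then has power at most $\alpha$, for every $I$.
\item[(iii)] If $d\ge(1+\epsilon)d^*$ and $p$ is arbitrary, then for large $K$ every level-$\alpha$ test has power at most $\alpha+C_1Ie^{-C_2/\theta^2}$, where $C_1,C_2>0$ depend only on $p$ and $\epsilon$.
\end{enumerate}
\end{Theorem}

The first assertion of (i) does not need normality. Its proof uses only the mean difference, the covariance, and the bound $\E(R_k-\E R_k)^4=O(\psi_k^2)$. It is therefore a general Cornfield condition, and parts (ii) and (iii) show that Gaussian outcomes are least favorable.

The threshold involves idiosyncratic variances only. At fixed total variance, stronger correlation among the outcomes makes narrow confounding \emph{easier} to refute. In comparison, positive correlation lowers the classic design sensitivity of a positive combination of outcomes \citep{r16}, and it does not affect the heterogeneity boundaries of \citet{fhz}.

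Although $\theta\to0$, the theorem applies to treatment effects of any size. The vector that confounding must explain is the bias, that is, the observed difference minus the hypothesized effect.

\begin{Corollary}[Sharp Identification of a Common Effect]\label{cor:id}
In \eqref{eq:F}, let $p=1/2$, $\tau=t\one$ for any real $t$, and $\Sigma=(1-\rho)\Id+\rho\one\one^T$ with fixed $\rho\in(0,1)$. Let $K\to\infty$ and $d/K\to0$. Let $\mathcal T$ be the set of effects $t_0$ for which the law of $(Z,R-Zt_0\one)$ is explained by $(\cS_d,1)$. For every $\epsilon\in(0,1)$ and all large $K$,
\[
\{t_0:|t_0-t|\le(1-\epsilon)w\}\subseteq\mathcal T\subseteq\{t_0:|t_0-t|\le(1+\epsilon)w\},\qquad w=\sqrt{\frac{8(1-\rho)d}{\pi K}}.
\]
\end{Corollary}

\section{Numerical Illustration}\label{sec:num}

We extend the Gaussian example of \citet{fhz} to $K$ outcomes. Treated-minus-control differences have mean $0.5$, variance $1$ and pairwise correlation $0.5$, and $p=1/2$. In Corollary~\ref{cor:exch}, this gives $\lambda_2=0.25$, $\lambda_1=0.25+0.3125K$ and $r_*=0.25\sqrt{K/\lambda_1}$. Table~\ref{tab} reports the value of $\Gamma$ at which the corollary holds with equality. Below that value, a test of the form \eqref{eq:test} is consistent.

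\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
\toprule
&$K=10$&$K=50$&$K=250$&$K\to\infty$\\
\midrule
$d=1$&1.97&3.90&5.32&6.85\\
$d=2$&1.10&3.10&4.81&6.85\\
$d=5$&--&1.92&3.92&6.85\\
\bottomrule
\end{tabular}
\caption{Strength $\Gamma$ that the shared cause needs in order to reproduce the first two moments, when confounders of scope $d$ are unlimited. A dash means that $\Gamma=1$ suffices.}\label{tab}
\end{table}

For these outcomes, the infimum treatment sensitivity of \citet{fhz} is $3.53$. With $K=50$, their Type-I boundary is approached by fifty confounders with odds ratios $3.53^{1/50}\approx1.03$ each. If those fifty confounders are independent, they cannot explain the data at any strength, even with help from a shared confounder with $\Gamma=3.8$. This gain requires enough outcomes. For $K\le4$, the moment condition refutes nothing in this example.

\section{Conclusion and Discussion}\label{sec:disc}

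The structure of confounding can be assessed separately from its strength. Independent narrow confounders must all act through one binary treatment, and this limits the bias that they can create together. Theorem~\ref{thm:main} gives the limit exactly. An investigator who rejects $(\cS_d,\Gamma)$ can confine the debate about unmeasured confounding to causes that affect more than $d$ outcomes. A broad cause, such as general health, remains a possible explanation if it is strong enough.

The analysis requires a population sampling model and some knowledge of the propensity score. We have not determined the threshold over all tests when $\Gamma>1$ or when $\theta$ does not tend to zero. In those cases the test remains valid, and Theorem~\ref{thm:moments} remains sharp given two moments.

\appendix
\renewcommand\theLemma{S\arabic{Lemma}}
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

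For independent $U_e$ and integrable $Y$, let $\nabla_eY=\E(Y\mid U_j,\,j\le e)-\E(Y\mid U_j,\,j<e)$. These martingale differences are orthogonal in $L^2$. If $Y$ is a function of a subset of the $U_j$, then $\nabla_eY$ is a function of the same subset, and it vanishes unless $U_e$ is in the subset. The letters $G$ and $H$ denote standard normal variables.

\section{Supplementary Lemmas}

\subsection{Normal Approximation}

The variables in the next lemma form a read-$d$ family in the sense of \citet{gavinsky}. Their dependency graph may be complete, so the usual bounds under local dependence \citep{ross} do not apply. We give a short proof of the auxiliary estimate that we need, without optimizing its rate. Its second step is a martingale approximation of the type in \citet{heyde}.

\begin{Lemma}\label{lem:clt}
Let $U_1,\dots,U_n$ be independent and $|S_e|\le d$. Let $Y_k$ be a centered function of $(U_e)_{e:k\in S_e}$ with finite fourth moment. Denote $Y=\sum_kY_k$, $\sigma^2=\E Y^2$ and $\beta^4=d^3\sum_k\E Y_k^4$. For every $1$-Lipschitz function $f$,
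\[
|\E f(Y)-\E f(\sigma G)|\le15\sqrt{\sigma\beta}.
\]
\end{Lemma}

\begin{proof}
Put $x_{ke}=\nabla_eY_k$, $y_e=\sum_kx_{ke}$, $a_k=\sum_ex_{ke}^2$ and $b^4=d^3\sum_k\E a_k^2$. The square function inequality $\|a_k^{1/2}\|_4\le3\|Y_k\|_4$ of \citet{burkholder} gives $b\le3\beta$. If $\sigma\le b$, the left side is at most $2\sigma\le2\sqrt{\sigma b}$ and we are done. Assume $\sigma>b$, so that $b>0$.

\emph{Step 1: the quadratic variation concentrates.} Let $Q=\sum_ey_e^2$. It has mean $\sigma^2$, and we denote its standard deviation by $v$. Put $q_{kl}=\sum_ex_{ke}x_{le}$ and $q_k=\sum_lq_{kl}=\sum_ex_{ke}y_e$. We have $Q=\sum_{k,l}q_{kl}$, and $\nabla_eq_{kl}=0$ unless $k\in S_e$ or $l\in S_e$. Hence
\[
\nabla_eQ=2\sum_{k\in S_e}\nabla_eq_k-\sum_{k,l\in S_e}\nabla_eq_{kl}.
\]
By orthogonality, the triangle inequality and Cauchy--Schwarz,
\[
v\le2\Big(d\sum_k\E q_k^2\Big)^{1/2}+\Big(d^2\sum_{k,l}\E q_{kl}^2\Big)^{1/2}.
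\]
Let $Q^{(k)}=\sum_{e:k\in S_e}y_e^2$. Then $q_k^2\le a_kQ^{(k)}$ and $\sum_k(Q^{(k)})^2\le dQ^2$. By Cauchy--Schwarz,
\[
d\sum_k\E q_k^2\le b^2\|Q\|_2\le b^2(\sigma^2+v).
\]
Let $a_{kl}=\sum_{e:l\in S_e}x_{ke}^2$. Then $q_{kl}^2\le a_{kl}a_{lk}\le(a_{kl}^2+a_{lk}^2)/2$ and $\sum_la_{kl}^2\le da_k^2$. Hence $d^2\sum_{k,l}\E q_{kl}^2\le b^4$.

Thus $v\le2b\sqrt{\sigma^2+v}+b^2$. Since $b<\sigma$, the ratio $t=v/(b\sigma)$ satisfies $t\le2\sqrt{1+t}+1$, and so $v\le7b\sigma$. Also $\sum_e\E y_e^4\le d^3\sum_{k,e}\E x_{ke}^4\le b^4$, which gives $\sum_e\E|y_e|^3\le\sigma b^2$.

\emph{Step 2: smoothing.} Let $\epsilon=\sqrt{\sigma b}$ and $u(x,t)=\E f(x+\sqrt tG)$. For $t,t'\ge\epsilon^2$, Gaussian integration by parts gives $u_t=u_{xx}/2$, $|u_x|\le1$, $|u_{xx}|\le\epsilon^{-1}$ and $|u_{xxx}|\le\epsilon^{-2}$. By the semigroup property,
\[
|u_{xx}(x,t)-u_{xx}(x',t')|\le\epsilon^{-2}\big(|x-x'|+|t-t'|^{1/2}\big).
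\]
Set $m_e=\sum_{j\le e}y_j$ and $t_e=\epsilon^2+(\sigma^2-\sum_{j\le e}y_j^2)_+$, so that $0\le t_{e-1}-t_e\le y_e^2$. Taylor expansion in $x$ and then in $t$ gives
\[
|u(m_e,t_e)-u(m_{e-1},t_{e-1})-u_x(m_{e-1},t_{e-1})y_e|\le\frac{|y_e|^3}{\epsilon^2}+\frac{y_e^2-t_{e-1}+t_e}{2\epsilon}.
\]
The linear terms have mean zero, and the last numerators sum to $(Q-\sigma^2)_+$. Therefore
\[
|\E u(Y,t_n)-u(0,t_0)|\le b+v/(2\epsilon)\le4.5\epsilon .
\]
Finally, $|u(0,t_0)-\E f(\sigma G)|\le\epsilon$, and $\E|u(Y,t_n)-f(Y)|\le(\epsilon^2+v)^{1/2}\le\sqrt8\,\epsilon$. The total is at most $8.4\sqrt{3\sigma\beta}\le15\sqrt{\sigma\beta}$.
\end{proof}

\subsection{Replacing a Treatment Effect by Selection}

In the next lemma, a treatment $Z^*$ shifts $N$ and hence $Y$. We find a second treatment $Z$ that is independent of $N$ and has the same, or nearly the same, joint law with $Y$. The duality step is in the spirit of \citet{strassen}.

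\begin{Lemma}\label{lem:relabel}
Let $s,\omega>0$. Let $Z^*\sim\mathrm{Bernoulli}(p)$, $G$ and $H$ be independent, and put $N=sZ^*+\omega H$ and $Y=N+G$. Let $G_+$ and $G_-$ have the laws of $G$ given $G>z_p$ and $G<z_p$. Define
\[
\delta=\sup_{a\in[-\infty,\infty]}\Big\{\E\Phi\Big(a+\frac{s-G_+}\omega\Big)-\E\Phi\Big(a-\frac{G_-}\omega\Big)\Big\}\ge0 .
\]
There is a function $b(N,G)\in[0,1]$ with $\E(b\mid N)=p$ and the following property. If $Z$ is drawn with success probability $b(N,G)$, the laws of $(Z,Y)$ and $(Z^*,Y)$ are within total variation distance $2p\bar p\,\delta$.
\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to sets.} Let $\mathcal B$ be the set of functions $b(N,G)\in[0,1]$ with $\E(b\mid N)=p$. It is convex and weakly compact in $L^2$. Let $b^*=P(Z^*=1\mid Y)$. Since $\E b=\E b^*$, the total variation distance equals
\[
\E|b^*-\E(b\mid Y)|=2\sup_{0\le f\le1}\E\{(b^*-b)f(Y)\}.
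\]
The expectation is affine and weakly continuous in each of $b$ and $f$. By the minimax theorem \citep{sion}, the minimum over $\mathcal B$, which is attained, can be exchanged with the supremum over $f$.

Given $f$, let $b$ select the top fraction $p$ of the conditional law of $f(Y)$ given $N$, with a constant weight on ties. For every level set $B=\{f>t\}$, this gives
\[
\E\{b\,1_B(Y)\mid N\}=\min\{p,P_B(N)\},\qquad P_B(y)=P(y+G\in B).
\]
Let $q_z$ denote the law $N(sz,\omega^2)$. After integration over $t\in[0,1]$, it suffices to show for every Borel set $B$ that
\begin{equation}\label{eq:hall}
\begin{split}
J(B)&:=P(Z^*=1,Y\in B)-\E\min\{p,P_B(N)\}\\
&\phantom{:}=p\int(P_B-p)_+\,dq_1-\bar p\int\min(p,P_B)\,dq_0\ \le\ p\bar p\,\delta .
\end{split}
\end{equation}

\emph{Step 2: reduction to half-lines.} If $B$ or its complement is null, then $J(B)=0$. Otherwise $\zeta=\Phi^{-1}\circ P_B$ is finite. The Neyman--Pearson lemma gives $P_B(y')\le\Phi\{\zeta(y)+|y-y'|\}$, so $\zeta$ is $1$-Lipschitz. Moreover,
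\[
J(B)=p\int_{z_p}^\infty q_1(\zeta>t)\varphi(t)\,dt-\bar p\int_{-\infty}^{z_p}q_0(\zeta>t)\varphi(t)\,dt .
\]
Write $q_0(\zeta>z_p)=\Phi(a_0)$. The Gaussian isoperimetric inequality \citep{borell} states that the $r$-neighborhood of a set with $q_0$-measure $\Phi(a)$ has measure at least $\Phi(a+r/\omega)$. Apply it to $\{\zeta>z_p\}$ and to its complement. Since $\zeta$ is $1$-Lipschitz,
\begin{align*}
q_0(\zeta>t)&\ge\Phi\{a_0+(z_p-t)/\omega\}\quad\text{for }t<z_p,\\
q_0(\zeta>t)&\le\Phi\{a_0+(z_p-t)/\omega\}\quad\text{for }t>z_p.
\end{align*}
In the second case, Neyman--Pearson gives $q_1(\zeta>t)\le\Phi\{a_0+(s+z_p-t)/\omega\}$. Substituting these bounds proves \eqref{eq:hall}, with $a=a_0+z_p/\omega$ in the definition of $\delta$.
\end{proof}

\begin{Lemma}\label{lem:delta}
In Lemma~\ref{lem:relabel}:
\begin{enumerate}
\item[(i)] If $p=1/2$, and either $s\le2\Phi^{-1}(3/4)$ or $s\le c_{1/2}\{1-1/(3\omega^2)\}$, then $\delta=0$.
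\item[(ii)] For fixed $p$ and $s<c_p$, there are $C_1,C_2>0$ such that $\delta\le C_1e^{-C_2\omega^2}$ for all $\omega$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Here $G_+$ and $-G_-$ have the law of $|G|$. Let $\xi=|G|-s/2$ and $D(u)=P(\xi>u)-P(\xi<-u)$. After shifting $a$, we must show that
\begin{equation}\label{eq:cosh}
\E\Phi(a+\xi/\omega)-\E\Phi(a-\xi/\omega)=\frac{2\varphi(a)}\omega\int_0^\infty\cosh(au/\omega)\,e^{-u^2/(2\omega^2)}D(u)\,du
\end{equation}
is nonnegative for all $a$. The density of $|G|$ is decreasing, so $D$ increases on $[0,s/2]$. It is positive beyond $s/2$. If $s\le2\Phi^{-1}(3/4)$, then $D(0)\ge0$ and we are done.

Otherwise $D$ changes sign once, from negative to positive, at some $u_0$. Since $\cosh(au/\omega)$ is nondecreasing in $u\ge0$, the integral in \eqref{eq:cosh} is at least $\cosh(au_0/\omega)$ times its value at $a=0$. It therefore suffices that $\E\Phi(\xi/\omega)\ge1/2$. For all real $x$ we have $\Phi(x)-1/2\ge\varphi(0)(x-x_+^3/6)$. Also $\E\xi=(c_{1/2}-s)/2$ and $\E\xi_+^3\le\E|G|^3=c_{1/2}$. The second condition on $s$ now gives the claim.

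(ii) Let $\xi_0=-G_-$ and $\xi_1=s-G_+$, coupled in any way. Then $\E\xi_0-\E\xi_1=c_p-s>0$. With $\lambda=a/\omega$,
\[
\E\Phi(a+\xi_0/\omega)-\E\Phi(a+\xi_1/\omega)=\frac{\varphi(a)}\omega\,\E\int_{\xi_1}^{\xi_0}e^{-\lambda u-u^2/(2\omega^2)}\,du .
\]
By dominated convergence, the last expectation tends to $c_p-s$ as $(\lambda,1/\omega)\to0$. So there is $\lambda_0\in(0,1)$ such that it is positive when $\omega\ge1/\lambda_0$ and $|a|\le\lambda_0\omega$. For such $\omega$, only $|a|>\lambda_0\omega$ contributes to $\delta$, and
\[
\delta\le P(H-\xi_1/\omega\le-\lambda_0\omega)+P(H-\xi_0/\omega>\lambda_0\omega).
\]
Since $\xi_0$ and $\xi_1$ have Gaussian tails, this is at most $C_1e^{-C_2\omega^2}$. Increasing $C_1$ covers $\omega<1/\lambda_0$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Theorem~\ref{thm:moments} and Corollary~\ref{cor:exch}}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
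\emph{(a) implies (b).} Let $V=\{\E(Z\mid U_0,\dots,U_n)-p\}/\sqrt{p\bar p}$. Define $\ell_e=\|\nabla_eV\|_2$ and $v_e=\E(\nabla_eV\,\nabla_eX)/\ell_e$, with $v_e=0$ if $\ell_e=0$. Then $\ell_0\le g$ and $\sum_e\ell_e^2=\E V^2\le1$. By orthogonality, $\sum_e\ell_ev_e=\E(VX)=\sqrt{p\bar p}\,\mu$. For $e\ge1$, the vector $\nabla_eX$ is supported on $S_e$. By Cauchy--Schwarz, $v_ev_e^T\preceq\E(\nabla_eX\,\nabla_eX^T)$, and these matrices sum to $M$.

\emph{(b) implies (a).} Change signs so that all $\ell_e\ge0$. Increase $\ell_1$, keeping $\ell_1v_1$ fixed, until $\sum_e\ell_e^2=1$. Set $v_e=0$ when $\ell_e=0$, and omit such terms below. Shrinking the law that attains $g$ toward $p$ gives a variable $p_0$ that satisfies \eqref{eq:gamma}, with mean $p$ and variance $\ell_0^2p\bar p$.

Let $U_0=(p_0,j,\varepsilon)$ have independent components, with $P(j=e)=\ell_e^2/(1-\ell_0^2)$ for $e\ge1$ and $\varepsilon\sim N(0,M-\sum_ev_ev_e^T)$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Define
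\[
Z=1\{U_j\le p_0\},\qquad X=R=\varepsilon+\frac1{\sqrt{p\bar p}}\Big\{\frac{v_0}{\ell_0}(p_0-p)+\frac{v_j}{\ell_j}(Z-p_0)\Big\}.
\]
This satisfies Definition~\ref{def:model}. The three terms are uncorrelated, and $\E\{(Z-p_0)^2\mid j\}=p\bar p(1-\ell_0^2)$. Hence $\Cov(X)=M$ and $\Cov(Z,X)=\sqrt{p\bar p}\sum_e\ell_ev_e$.

\emph{(b) is equivalent to (c).} Let $\mathcal C$ be the set of $(\mu,M)$ satisfying (b). It is closed, because the $\ell_e$ and $v_e$ are bounded when $M$ is bounded. It is also convex. To mix two representations with weights $t$ and $1-t$, set
\[
\ell_e^2=t\ell_e'^2+(1-t)\ell_e''^2,\qquad\ell_ev_e=t\ell_e'v_e'+(1-t)\ell_e''v_e'' .
\]
Then Cauchy--Schwarz gives $v_ev_e^T\preceq tv_e'v_e'^T+(1-t)v_e''v_e''^T$.

Let $W$ be positive definite. The maximum of $2\ell\kappa^Tv-v^TWv$ over $v$ supported on $S$ is $\ell^2\kappa_S^T(W_{SS})^{-1}\kappa_S$, which is largest when $S=\{1,\dots,K\}$. The supremum of $2\sqrt{p\bar p}\,\kappa^T\mu-\tr(WM)$ over $\mathcal C$ is therefore $h(\kappa,W)$, so (b) implies (c).

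Conversely, a point outside $\mathcal C$ is strictly separated from $\mathcal C$ by a functional of this form with symmetric $W$. We must have $W\succeq0$, since $M$ can be increased within $\mathcal C$. Adding a small multiple of $\Id$ to $W$ preserves the separation, since $M\succeq0$ on $\mathcal C$. Thus (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exch}]
Let $\kappa=\one/\sqrt K$. If $v$ has at most $d$ nonzero entries, then $(\kappa^Tv)^2\le(d/K)\|v\|^2$. Rearranging shows that
\begin{equation}\label{eq:Wexch}
W=\frac d{K-d}(\Id-\kappa\kappa^T)
\end{equation}
is admissible. Given (b), write $|\ell_0|=\sin\chi_0$ and $\sum_{e\ge1}(\kappa^Tv_e)^2=\lambda_1\sin^2\chi$, with $\chi_0,\chi\in[0,\pi/2]$. Then
\[
\lambda_1\sin^2\chi\le\tr(WM)=\frac{d(K-1)\lambda_2}{K-d},\qquad(\kappa^Tv_0)^2\le\lambda_1\cos^2\chi .
\]
By Cauchy--Schwarz, $r_*\le\sin\chi_0\cos\chi+\cos\chi_0\sin\chi=\sin(\chi_0+\chi)$. This proves necessity.

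For sufficiency, assume without loss of generality that $\kappa^T\mu\ge0$. Split $\arcsin r_*=\chi_0+\chi$ within the two stated limits. With $n=\binom Kd$, take
\[
\ell_0=\sin\chi_0,\quad v_0=\sqrt{\lambda_1}\cos\chi\;\kappa,\quad\ell_e=\frac{\cos\chi_0}{\sqrt n},\quad v_e=\sqrt{\frac{\lambda_1K}n}\,\frac{\sin\chi}d\,\one_{S_e}.
\]
The matrix $\sum_{e\ge0}v_ev_e^T$ has eigenvalue $\lambda_1$ on $\one$, and eigenvalue $\lambda_1\sin^2\chi\,(K-d)/\{d(K-1)\}\le\lambda_2$ on $\one^\perp$. Also $\sum_e\ell_ev_e=r_*\sqrt{\lambda_1}\,\kappa$. So (b) holds.
\end{proof}

\subsection{Theorem~\ref{thm:probit}}

\begin{proof}
Let $Y_k=\kappa_k\{X_k-\E(X_k\mid U_0)\}$ and $Y=\sum_kY_k$. Then
\[
p\bar p\,\kappa^T\mu=\Cov\{p_0,\E(\kappa^TX\mid U_0)\}+\E(ZY).
\]
The covariance is at most $g(p\bar p\,\kappa^TM\kappa)^{1/2}$.

Given $U_0$, Lemma~\ref{lem:clt} applies to the $Y_k$. Denote its parameters by $\sigma_0$ and $\beta_0$. For any $t$ we have $ZY\le tZ+(Y-t)_+$. Take $t=\sigma_0\Phi^{-1}(1-p_0)$, for which $tp_0+\E\{(\sigma_0G-t)_+\mid U_0\}=\sigma_0\varphi(z_{p_0})$. This gives
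\[
\E(ZY\mid U_0)\le\iota\sigma_0+15\sqrt{\sigma_0\beta_0}.
\]
By admissibility,
\[
\E\sigma_0^2=\sum_{e\ge1}\E(\kappa^T\nabla_eX)^2\le\sum_{e\ge1}\E(\nabla_eX^TW\nabla_eX)\le\sigma^2 .
\]
Also $\E\beta_0^4\le16\beta^4$. Hence $\E\sigma_0\le\sigma$ and $\E\sqrt{\sigma_0\beta_0}\le\sqrt{2\sigma\beta}$. The result follows because $15\sqrt2<22$.
\end{proof}

\subsection{Theorem~\ref{thm:test}}

\begin{proof}
The statistic $\langle f(X)\rangle_i$ is unbiased for $\E\{f(X)\mid\mathbf x_i\}$, and $M\preceq\E XX^T$. Theorem~\ref{thm:moments} or~\ref{thm:probit} therefore gives $\E T_{i0}\le\Upsilon(\E T_{i1},\E T_{i2},\E T_{i3})$. Since $\Upsilon$ is concave, the same inequality holds for the averages $\E\overline T_j$.

By the inequality of \citet{hoeffding}, each of the four events $\overline T_0-\delta_0>\E\overline T_0$ and $\overline T_j+\delta_j<\E\overline T_j$, $j=1,2,3$, has probability at most $\alpha/4$. If none occurs, \eqref{eq:test} fails, because $\Upsilon$ is nondecreasing.

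For consistency, dominated convergence shows that a strict violation persists after clipping at a high level. The conclusion follows from the law of large numbers and the continuity of $\Upsilon$.
\end{proof}

\subsection{Theorem~\ref{thm:gauss}}

\begin{proof}
(i) Suppose Theorem~\ref{thm:moments}(b) holds with $X=R$ and $g=0$. Let $A=\sum_{e\ge1}v_ev_e^T\in\mathcal A_\cS$. Since $\tau\tau^T\preceq\theta^2\Sigma$,
\[
p\bar p\,\tau\tau^T\preceq A\preceq\Sigma+p\bar p\,\tau\tau^T\preceq(1+p\bar p\,\theta^2)\Sigma .
\]
Rescaling $A$ gives $s^2\le1/(p\bar p)+\theta^2$.

(ii) and (iii). Let $A=\sum_eA_e$ attain $s$. Fix $\eta\in(0,1)$ and any $s'\ge s/\sqrt{1-\eta}$. Put $\omega=s'\sqrt\eta/\theta$ and $\nu=\tau/s'$. Then
\[
\nu\nu^T\preceq(1-\eta)A,\qquad\omega^2\nu\nu^T\preceq\eta\Sigma\preceq\Sigma-(1-\eta)A .
\]
Take independent $U_e\sim N(0,(1-\eta)A_e)$ for $e\ge1$. By the first inequality, we may write $\sum_{e\ge1}U_e=G\nu+\Xi$, where $G$ is standard normal and independent of the Gaussian vector $\Xi$. Explicitly, $G$ is $\nu^T\{(1-\eta)A\}^+\sum_{e\ge1}U_e$ plus independent normal noise that brings its variance to one.

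Independently of these variables and of each other, take $Z^*\sim\mathrm{Bernoulli}(p)$, $H$, and $\varepsilon\sim N(0,\Sigma-(1-\eta)A-\omega^2\nu\nu^T)$. Define
\[
N=s'Z^*+\omega H,\qquad U_0=(N,\varepsilon),\qquad R=N\nu+\varepsilon+\sum_{e\ge1}U_e=(N+G)\nu+\varepsilon+\Xi .
\]
Then $R$ satisfies \eqref{eq:outcome}, and $(Z^*,R)$ has law $F$.

Now draw $Z$ as in Lemma~\ref{lem:relabel}, with $s'$ in place of $s$. We have $P(Z=1\mid U_0)=\E(b\mid N)=p$, so the law of $(Z,R)$ is explained by $(\cS,1)$. The vector $\varepsilon+\Xi$ is independent of $(Z,Z^*,N,G)$. Hence this law is within total variation distance $2p\bar p\,\delta$ of $F$. It remains to choose $\eta$ and $s'$.

For (ii), take $s'=s/\sqrt{1-\eta}$. If $s<2\Phi^{-1}(3/4)$, a small $\eta$ gives $\delta=0$ by Lemma~\ref{lem:delta}(i). Otherwise $4/3<s\le c_{1/2}(1-\theta)$, and we take $\eta=\theta/2$. Then $1/(3\omega^2)=2\theta/(3s'^2)\le\theta/2$. Since $1-\theta\le(1-\theta/2)^{3/2}$, we also have $s'\le c_{1/2}(1-\theta/2)$. Again $\delta=0$.

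For (iii), take $s'=c_p-\epsilon/2$, and define $\eta$ by $s'\sqrt{1-\eta}=c_p-\epsilon$. Then $\omega$ is a fixed multiple of $1/\theta$, and Lemma~\ref{lem:delta}(ii) applies.
\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:id}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the outcomes so that $\Psi=\Id$. Then $c_p^2d^*=\|\tau\|^2\le\theta^2\tr\Sigma\le C\theta^2K$, so $d^*=o(K)$.

(i) Let $\kappa=\tau/\|\tau\|$, $D_\kappa=\diag(\kappa_k)$, $\Pi^\perp=\Id-\Pi$ and $u=Cd/K\to0$. Note that $\kappa_k^2\le\Pi_{kk}\le C/K$.

Let $v$ be supported on a set $S$ of size $d$. Then $\|\Pi v\|^2\le\tr(\Pi_{SS})\|v\|^2\le u\|v\|^2$. Once $u\le1/2$, this gives $\|\Pi v\|^2\le2u\|\Pi^\perp v\|^2$. Hence
\[
|\kappa^Tv|\le\sqrt d\,\|D_\kappa v\|\le\sqrt d\,\Big\{\|D_\kappa\Pi^\perp v\|+\sqrt{2uC/K}\,\|\Pi^\perp v\|\Big\}.
\]
Using $(x+y)^2\le(1+\sqrt u)x^2+(1+1/\sqrt u)y^2$, we find that
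\[
W=d\,\Pi^\perp\Big\{(1+\sqrt u)D_\kappa^2+\frac{4C\sqrt u}K\,\Id\Big\}\Pi^\perp
\]
is admissible for $\kappa$.

Take $X=R-\E R$. Then $M=\Id+LL^T+p\bar p\,\tau\tau^T$, so $\Pi^\perp M\Pi^\perp=\Pi^\perp$. The fourth moments of the $X_k$ are uniformly bounded. In Theorem~\ref{thm:probit} we therefore have
\[
\sigma^2\le d\{1+(1+4C)\sqrt u\},\qquad\beta^4=O(d^3/K)=o(d^2).
\]
If $F$ were explained, \eqref{eq:probit} would give $c_p\sqrt{d^*}=\kappa^T\tau\le\{c_p+o(1)\}\sqrt d$. This contradicts $d\le(1-\epsilon)d^*$.

For the power statement, clip each $X_k$ to $[-\log K,\log K]$ and use the second form of $\Upsilon$. The $X_k$ are uniformly sub-Gaussian, so clipping changes each by $O(K^{-2})$ in $L^4$. The operator norm of $W$ is $O(d/K)$. Hence
\[
\E T_{i0}=\sqrt{p\bar p}\,c_p\sqrt{d^*}+o(1),\qquad\E T_{i1}\le d+o(d),\qquad\E T_{i3}=o(d^2).
\]
The statistic $T_{i2}$ is not used, because $g=0$. The ranges are $B_0=O(\sqrt K\log K)$, $B_1=O(d\log^2K)$ and $B_3=O(d^2\log^4K)$. If $I/(K\log^2K)\to\infty$, the margins $\delta_j$ and the standard deviations of $\overline T_j$ are $o(1)$, $o(d)$ and $o(d^2)$ for $j=0,1,3$. So \eqref{eq:test} holds with probability tending to one.

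(ii) and (iii). We bound $s$ by Maurey's sampling argument \citep{pisier}. Draw indices $k_1,\dots,k_d$ independently with $P(k_j=k)=\tau_k^2/\|\tau\|^2$. Define
\[
\xi=\frac{\|\tau\|^2}d\sum_{j=1}^d\frac{\one_{\{k_j\}}}{\tau_{k_j}} .
\]
This vector has mean $\tau$ and at most $d$ nonzero entries, so $\E\xi\xi^T\in\mathcal A_{\cS_d}$. Since $\Id\preceq\Sigma$,
\[
\tau\tau^T\preceq\E\xi\xi^T\preceq\tau\tau^T+\frac{\|\tau\|^2}d\,\Id\preceq\Big(\theta^2+\frac{\|\tau\|^2}d\Big)\Sigma .
\]
Thus $s^2\le\theta^2+c_p^2/(1+\epsilon)$. As $\theta\to0$, parts (ii) and (iii) of Theorem~\ref{thm:gauss} apply for large $K$. For the power bound in (iii), suppose two laws with the same $p$ are within total variation distance $\gamma$. Then the resulting laws of $I$ matched pairs are within distance $I\gamma/(p\bar p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
The law of $(Z,R-Zt_0\one)$ has the form \eqref{eq:F} with mean difference $(t-t_0)\one$. The case $t_0=t$ is trivial. If $t_0\in\mathcal T$, then \eqref{eq:simple} with the matrix \eqref{eq:Wexch} gives
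\[
(t-t_0)^2\le\frac{4(1-\rho)d}{K-d}<4w^2
\]
for large $K$. Along any sequence with $0<|t-t_0|\le2w$, we have $\Pi=\one\one^T/K$ and $\theta^2\le4w^2/\rho\to0$. So Assumption~\ref{ass:factor} holds, and $d^*/d=(t-t_0)^2/w^2$. If either inclusion failed for infinitely many $K$, the offending values of $t_0$ would contradict Theorem~\ref{thm:main}.
\end{proof}

\end{document}
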